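\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=3pt,parsep=0pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\gate}{\mathsf g}
\newcommand{\refund}{\mathsf r}
\newcommand{\claim}{\mathsf c}
\newcommand{\prize}{\mathsf p}
\newcommand{\annuity}{\mathsf a}
\newcommand{\idle}{\mathsf z}

\title{Priorities and Prices: A Cube-Root Limit on Index Rules\\ for Bandits with Recursive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
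\maketitle

\begin{abstract}
Chen and Urgun (2026) derive a rested bandit with monotone, cash-additive continuation aggregators and state that a shadow-price index is optimal in it. We determine, up to constants, how much any index can achieve in that model when utilities may have either sign and stopping is worth zero. Let there be $N$ strands and a discount factor $\beta$, and put $H=1/(1-\beta)$ and $n=\min\{N,\lfloor H\rfloor\}$. The shadow-price index loses a worst-case factor of order $\min\{N,\sqrt H\}$. No other formula removes the loss. Every deterministic rule that scores a strand from its own description and history, $N$, and $\beta$, with ties broken in a fixed order, loses a factor of order at least $n^{1/3}$, even under rank-dependent preferences with two branches per state. A capped index attains this order. If an informed planner may first announce one of $q$ messages, the best factor has order $n^{1/(2q+1)}$ for each fixed $q$. A constant factor requires $\log_2\log_2 n+O(1)$ bits, and that many suffice.
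\end{abstract}

\section{Introduction}

An office manager has a tray of open files. One concerns a late delivery, another a disputed invoice, a third a possible new client. She would like to read each file on its own, write a number on its cover, and always work on the file with the largest number. The number could be revised as the file develops. What matters is that writing it should not require opening the other files.

For a manager who maximizes discounted expected utility, the Gittins--Jones theorem says that this practice costs nothing. \citet{ChenUrgun2026} ask what preferences lie behind such problems. They call a file a strand, impose axioms on preferences over the ways one strand can unfold, and obtain a recursive representation. Its continuation aggregator is monotone and cash additive but need not be an expectation. Their Theorem~2 states that, throughout this class, it is optimal to advance the strand with the highest critical shadow price of calendar time.

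That optimality statement is not correct. Failures of exact optimality were already known for max--min preferences \citep{CaroGupta2022}. A counterexample to one formula, however, leaves the economic claim largely intact. The formula might be nearly optimal, or a different one might be. This paper asks how good the best number on the cover can be.

We compare the optimal value with the value of a rule, normalizing stopping to zero and allowing steps to be costly. The \emph{loss} of a rule is the worst-case ratio of the two. Two quantities govern it: the number of strands $N$ and the horizon $H=1/(1-\beta)$. We write $n=\min\{N,\lfloor H\rfloor\}$.

Our first result concerns the shadow-price index itself. Its loss is of order $\min\{N,\sqrt H\}$ and tends to $N$ as the decision maker becomes patient. A loss of $N$ is also what she could guarantee by picking her best strand and discarding the rest.

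The central result concerns all index rules. A rule may use the full description of a strand, its local history, the discount factor, and the number of strands. We require that it be deterministic, that identical strands be scored in the same way, and that ties be broken in a fixed order. Every such rule has a loss of order at least $n^{1/3}$. The proof uses copies of one seven-state strand with rank-dependent aggregators, a special case that Chen and Urgun single out. The bound is attained, for all monotone cash-additive aggregators, by capping the shadow-price index at a level computed strand by strand.

Consumer theory suggests what is missing. Demand for a good depends on a price, and the price carries information about the rest of the market. The same is true here: a common cap, computed from all the strands together, loses at most a factor of three. We measure how much of this information is needed. Suppose a planner who sees every strand announces one of $q$ messages at the outset, and each strand is then scored on its own. For fixed $q$, the best loss has order $n^{1/(2q+1)}$. A bounded loss requires a number of messages of order $\log n$, and that number is enough. Thus the common-tail axiom of Chen and Urgun does support a useful scalar price of time. It does not allow a strand to be ranked well without being told something about that price.

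The next subsection discusses earlier work. Section~\ref{sec:model} defines strands and index rules. Section~\ref{sec:strand} builds the strand behind every lower bound, and Section~\ref{sec:caps} studies capped indices. Section~\ref{sec:limits} states the two theorems. Section~\ref{sec:extensions} treats rules that ignore $N$, lotteries over rules, and strictly increasing aggregators. Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\subsection{Literature}

The index theorem is due to \citet{GittinsJones1974}. We use the retirement formulation of \citet{Whittle1980} and the charges of \citet{Weber1992}. The model, the nestedness of the on-hold sets, and the basic Lagrangian upper bound are taken from \citet{ChenUrgun2026}. We do not dispute their Bellman equation or their construction of the index. We reprove the few facts that we need.

Several papers study the same index under ambiguity or risk aversion. \citet{CaroGupta2022} and \citet{KimLim2016} observe that it need not solve the robust Bellman equation. \citet{CohenTreetanthiploet2022} recover an index theorem under a weaker notion of optimality. These papers examine a particular index under pessimistic aggregators. We know of no earlier result that determines the best guarantee over all indices under nonlinear aggregators, or shows that this guarantee deteriorates without bound. Our construction combines optimism at some states with pessimism at others, so it gives no lower bound for their models.

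The positive results are related to threshold rules in prophet inequalities \citep{SamuelCahn1984}. Policies built on one global price are used for Bayesian bandits by \citet{GuhaMunagala2013}. For selection among costly Markov decision processes, \citet{BowersLindgrenWaggoner2025} obtain essentially one half of the optimum, and \citet{ChawlaChristouDang2025} obtain $1-1/e$. These methods use linear expectations and compute their thresholds from the whole instance. Our common-cap guarantee adapts this familiar idea. The new question is what happens when the threshold cannot be computed from the whole instance.

Finally, proving lower bounds against every priority rule at once follows \citet{BorodinNielsenRackoff2003}, and counting the bits needed to support an allocation follows \citet{NisanSegal2006}. \citet{GoreKalyanakrishnan2026} study the limits of local indices in the different setting of regret minimization with unknown reward distributions.

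\section{A Model of Strands and Index Rules}\label{sec:model}

We work with the representation that enters Theorem~2 of \citet{ChenUrgun2026}. Fix $\beta\in(0,1)$ and an integer $N\ge1$, and set
\[
H:=\frac1{1-\beta},\qquad n:=\min\{N,\lfloor H\rfloor\}.
\]

\begin{definition}[Strand]
A strand consists of a finite state space $S$, an initial state $o\in S$, a utility $u:S\to\R$, and aggregators $\rho^x:\R^S\to\R$ for $x\in S$. Each $\rho^x$ is weakly increasing and satisfies $\rho^x(0)=0$ and $\rho^x(v+c\1)=\rho^x(v)+c$ for all $c\in\R$. The strand is \emph{binary rank-dependent} if each $\rho^x$ depends on at most two coordinates and is a Choquet integral \citep{Schmeidler1989}.
\end{definition}

On two coordinates, a Choquet integral is a weighted average whose weights may depend on which coordinate is larger. Write $T^xv:=u(x)+\beta\rho^x(v)$. This map is monotone and satisfies $T^x(v+c\1)=T^xv+\beta c$, so it is $\beta$-Lipschitz in the sup norm.

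A \emph{problem} is a list of $N$ strands, each in its initial state. At each date, a policy either stops or advances one strand, as a function of the history. The other strands stay where they are. The value of a policy is the unique bounded function $W$ on histories that equals zero where the policy stops and satisfies
\begin{equation}\label{eq:policy}
W(h)=T_i^{x_i}\bigl((W(hy))_{y\in S_i}\bigr)
\end{equation}
where it advances strand $i$ from state $x_i$. The optimal value is the solution of
\begin{equation}\label{eq:bellman}
V(x)=\max\Bigl\{0,\ \max_{i}T_i^{x_i}\bigl((V(x_{-i},y))_{y\in S_i}\bigr)\Bigr\}.
\end{equation}
Without an argument, $V$ and $W$ denote initial values. The \emph{null strand} has one state and utility zero. Equation \eqref{eq:bellman} has the same solution as the Bellman equation of Chen and Urgun with one null strand added, since stopping amounts to advancing that strand forever.

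\subsection{Charges and priorities}

For one strand and $m\in\R$, let $F(\cdot,m)$ solve
\begin{equation}\label{eq:excess}
F(x,m)=\max\bigl\{0,\ T^xF(\cdot,m)-(1-\beta)m\bigr\},
\end{equation}
and let $M(x):=\min\{m:F(x,m)=0\}$. Thus $F(x,m)$ is the surplus of the strand when each period is charged $(1-\beta)m$. The shadow-price index of Chen and Urgun is $(1-\beta)M(x)$. We use $M$, which ranks states in the same way.

\begin{definition}[Index rule]\label{def:rule}
An index rule assigns a real number to every pair consisting of a strand and a finite local history of that strand. The assignment may depend on $N$ and $\beta$. The induced policy stops if no current index is positive. Otherwise it advances the strand with the highest index, taking the first in the list if several tie.
\end{definition}

The definition places no restriction on how the number is computed. It excludes only dependence on the other strands and on the strand's position in the list. Some convention on ties is needed, because a constant index with unrestricted tie-breaking could imitate any order of play.

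\begin{definition}[Menus and loss]
A menu of size $q$ is a list of $q$ index rules. If their values in a problem are $W^1,\ldots,W^q$, the loss of the menu is
\[
\sup\frac{V}{\max_jW^j},
\]
where the supremum is over problems with $V>0$, and the ratio is infinite if the denominator is not positive. The loss of a rule is the loss of the menu containing only that rule. Let $r_q(N,\beta)$ be the infimum of the loss over menus of size $q$.
\end{definition}

A menu describes a planner who inspects the problem and announces, once, which rule to use. The announcement takes $\log_2q$ bits. Every loss is at least one.

\section{A Strand That Cannot Be Prioritized}\label{sec:strand}

Fix an integer $q\ge1$, gains $f_0,\ldots,f_q>0$, and levels $L_0,\ldots,L_{q-1}$ such that
\begin{equation}\label{eq:parameters}
f_{s+1}\le f_s/2\quad(0\le s<q),\qquad f_0\le L_0\le\cdots\le L_{q-1}.
\end{equation}
Put $L_{-1}:=0$ and $\varepsilon_s:=f_{s+1}/(2L_s)$. Then $\sum_s\varepsilon_s\le1/2$. The \emph{ladder} is the following strand, with initial state $\gate_0$. In the first five rows, $0\le s<q$.

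\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
State & Utility & Aggregator $\rho(v)$\\
\midrule
gate $\gate_s$ & $f_s-2L_s$ & $\max\{v(\claim_s),\ \varepsilon_sv(\claim_s)+(1-\varepsilon_s)v(\refund_s)\}$\\
refund $\refund_s$ & $(2L_s-f_s)/[\beta(1-\varepsilon_s)]$ & $v(\gate_{s+1})$\\
claim $\claim_s$ & $-4L_s/\beta$ & $\min\{v(\prize_s),v(\annuity_s)\}$\\
prize $\prize_s$ & $6L_s/\beta^2$ & $v(\idle)$\\
annuity $\annuity_s$ & $(1-\beta)\,7L_s/\beta^2$ & $v(\annuity_s)$\\
last gate $\gate_q$ & $f_q$ & $v(\idle)$\\
end $\idle$ & $0$ & $v(\idle)$\\
\bottomrule
\end{tabular}
\end{center}

The ladder is binary rank-dependent and has $5q+2$ states. At a gate, the weight on the claim is one when the claim is the better branch and $\varepsilon_s$ when it is the worse. At a claim, all weight is on the worse branch. We consider only histories that move to a state appearing in the current aggregator, since no others affect any value.

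In words, opening a gate requires a deposit. The deposit is either refunded or turned into a claim. Pursuing a claim costs a fee and yields a lump-sum prize or an annuity. The annuity is worth more than the prize, but it occupies the calendar for as long as it is collected. Several prizes add up, while several annuities do not.

Each gate, refund, and claim is reached by a single local history, so an index rule $I$ assigns it a single number. Call $\claim_s$ \emph{urgent} under $I$ if
\[
I(\claim_s)\ \ge\ \min\{I(\gate_0),I(\refund_0),\ldots,I(\refund_{s-1}),I(\gate_s)\},
\]
and \emph{deferred} otherwise.

\begin{proposition}[The ladder dilemma]\label{prop:ladder}
Consider the problem with $k\le N$ copies of the ladder and $N-k$ null strands. Let $W$ be the value of an index rule.
\begin{enumerate}
\item If $s=q$, or if $s<q$ and $kf_s\le L_s$, then
\[
V\ge\beta^{(2s+3)k}\,kf_s\prod_{t<s}(1-\varepsilon_t).
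\]
\item If $\claim_s$ is urgent, then $W\le7L_s/\beta^2$.
\item If $\claim_s$ is deferred, then $W\le7L_{s-1}/\beta^2+f_s+3kf_{s+1}$. This bound holds however ties are broken.
\end{enumerate}
\end{proposition}

To see the dilemma, take $q=1$, $f_0=1$, $f_1=1/R$, and $L_0=R$, with $\beta$ close to one. Suppose first that there are $R$ copies. Handling each claim as it arises yields one unit per copy, for a total of about $R$. A rule that defers claims pays all the deposits first. The accumulated claims are then evaluated as if they all produced annuities, and only one annuity can be collected at a time. The rule earns at most $4$.

Suppose instead that there are $R^3$ copies. Now the calendar is too valuable to spend on an annuity. It is better to ignore claims and collect $1/R$ from each last gate, for a total of about $R^2$. A rule that treats claims as urgent pays fees that cancel these small gains, and it earns at most about $7R$.

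The strand looks the same in both problems, and null strands can make the count $N$ the same too. Whatever number is written on the claim, a factor of order $R$ is lost in one of the two. This is the source of the cube root.

\section{Capped Indices and Scalar Prices}\label{sec:caps}

We now return to arbitrary strands. For $m\ge0$, let $F_{(1)}(m)\ge\cdots\ge F_{(N)}(m)$ be the initial surpluses $F_i(o_i,m)$ in decreasing order. They are continuous and nonincreasing in $m$, so there is a unique $m^*\ge0$ with
\begin{equation}\label{eq:price}
m^*=\sum_{k=1}^nF_{(k)}(m^*).
\end{equation}

\begin{proposition}[A price bound]\label{prop:price}
For every $m\ge0$,
\[
V\le m+\sum_{k=1}^N\beta^{k-1}F_{(k)}(m).
\]
In particular, $V\le3m^*$.
\end{proposition}

This sharpens the Lagrangian bound of Chen and Urgun by recording that strands must be started on different dates. It explains why at most about $H$ strands matter.

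Given caps $\kappa_i\in[0,\infty]$, the \emph{capped index} of strand $i$ in state $y$ is
\[
J_i(y):=\min\{M_i(y),\kappa_i\}.
\]
The associated policy is formed as in Definition~\ref{def:rule}. It is an index rule whenever $\kappa_i$ is computed from strand $i$, $N$, and $\beta$ alone. Infinite caps give the shadow-price index.

\begin{proposition}[Guarantees for capped indices]\label{prop:caps}
The value $W$ of a capped index policy satisfies the following bounds.
\begin{enumerate}
\item For every $i$, $W\ge\min\{F_i(o_i,0),\kappa_i\}$.
\item For every $m>0$,
\[
W\ge\min\Bigl\{m,\ \sum_{i:\,m\le\kappa_i<\infty}F_i(o_i,\kappa_i)\Bigr\}.
\]
\item If all caps are infinite, $m>0$, and exactly $k$ strands have $M_i(o_i)\ge m$, then $W\ge m(1-\beta^k)$.
\end{enumerate}
\end{proposition}

The cap prevents interruptions. A strand that starts at its cap keeps the calendar for as long as its shadow price stays above that cap. Its surplus at the cap is therefore collected in one run, and cash additivity lets the surpluses of different runs be added.

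Setting every cap equal to $m^*$ gives $W\ge m^*\ge V/3$. This policy is not an index rule, because $m^*$ depends on all the strands. An index rule must guess the cap. A high guess protects too little surplus, and a low guess limits the total in part~(ii).

\section{The Limits of Index Rules}\label{sec:limits}

We begin with the index proposed by Chen and Urgun.

\begin{theorem}[Loss of the shadow-price index]\label{thm:shadow}
For every $N$ and $\beta$, the loss $r_M(N,\beta)$ of the index $M$ satisfies
\[
\tfrac1{40}\min\{N,\sqrt H\}\ \le\ r_M(N,\beta)\ \le\ \min\{N,2\sqrt H\}.
\]
For fixed $N$, $r_M(N,\beta)\to N$ as $\beta\to1$. The lower bound and the limit hold within binary rank-dependent problems, and the examples that establish them work under every tie-breaking rule.
\end{theorem}

For a numerical example, take two copies of the ladder with $q=1$, $f_0=1$, $f_1=0.1$, $L_0=2$, and $\beta=0.999$. The optimal value exceeds $1.98$, while every max-index policy has value at most $1.6$.

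The gap in the proof of Theorem~2 of Chen and Urgun lies in its last step. For a suitable charge, advancing a maximal-index strand attains the Lagrangian bound, provided the continuation is valued by the bound at that same charge. After the state moves, the argument selects a new charge. The one-step equalities then refer to different functions and cannot be chained together.

The next theorem shows how far the statement can be repaired.

\begin{theorem}[Cube-root law and menus]\label{thm:main}
For every $N$ and $\beta$,
\begin{equation}\label{eq:cube}
\tfrac1{135}\,n^{1/3}\ \le\ r_1(N,\beta)\ \le\ 6\,n^{1/3}.
\end{equation}
The upper bound is attained by the capped index whose caps solve $\kappa_i=n^{2/3}F_i(o_i,\kappa_i)$. More generally, for every $q\ge1$,
\begin{equation}\label{eq:menu}
\tfrac1{135}\,n^{1/(2q+1)}\ \le\ r_q(N,\beta)\ \le\ \min\Bigl\{6q\,n^{1/(2q+1)},\ 3\max\{2,(2n)^{1/q}\}\Bigr\}.
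\end{equation}
The lower bounds hold within binary rank-dependent problems, each consisting of copies of one strand together with null strands.
\end{theorem}

The lower bound extends the dilemma of Section~\ref{sec:strand} to $q+1$ scales. At scale $s$, a good rule must defer the claims below $s$ and, if $s<q$, treat the claim at $s$ as urgent. No rule can do this at two scales, so a menu of $q$ rules misses one of them. For the upper bound, each rule on the menu guesses how many strands contribute to the price $m^*$. A guess that is wrong by a factor of $R$ costs a factor of order $R$, so each guess covers a range of $R^2$. A further range of $R$ is covered at no cost, because every rule does essentially as well as the best single strand. Together these cover $R^{2q+1}$ strands.

\begin{corollary}[Bits needed for a constant loss]\label{cor:bits}
A menu of size $\lceil\log_2(2n)\rceil$ achieves a loss of at most $6$. Any menu of size $q$ with loss at most $C$ has $2q+1\ge\ln n/\ln(135C)$. Hence, for each fixed $C\ge6$, the shortest announcement that guarantees a loss of at most $C$ has $\log_2\log_2n+O(1)$ bits as $n\to\infty$.
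\end{corollary}

The menu that achieves a constant has a simple reading. The planner rounds the price $m^*$ to a geometric grid and announces its position modulo $q$. Each strand then uses its own surplus function to decide which grid point was meant.

\section{Extensions and Special Cases}\label{sec:extensions}

\subsection{Rules that ignore the number of strands}

The capped index in Theorem~\ref{thm:main} uses $N$, whereas the Gittins--Jones index does not. For a patient decision maker, this difference matters.

\begin{proposition}[Linear loss without a count]\label{prop:count}
For each $\beta$, fix an index rule that does not depend on $N$. Let $\bar r(N)$ be the supremum over $\beta$ of its loss on binary rank-dependent problems with $N$ strands. Then $\limsup_{N\to\infty}\bar r(N)/N>0$.
\end{proposition}

Within this more traditional class, no rule improves the growth rate $N$ of the shadow-price index uniformly in $\beta$.

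\subsection{Lotteries over rules}

Suppose one of finitely many index rules is drawn at the outset, from a distribution that may depend on $N$ and $\beta$ but not on the problem. Define its loss using the expected value of $W$ in the denominator.

\begin{proposition}[Randomization]\label{prop:random}
Some lottery has loss at most $6\lceil\log_2(2n)\rceil$. As $n\to\infty$, every lottery has loss $\Omega(\log n/\log\log n)$, even on binary rank-dependent problems.
\end{proposition}

Randomization therefore helps considerably but does not yield a constant. We have not closed the gap between these two bounds.

\subsection{Strictly increasing aggregators}

The ladder sometimes gives a branch zero weight. This feature is not needed.

\begin{proposition}[Positive weights]\label{prop:strict}
The lower bounds in Theorem~\ref{thm:main} remain valid within binary rank-dependent problems in which every aggregator is strictly increasing in each coordinate on which it depends.
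\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Monotonicity and cash additivity are enough to define a shadow price for every strand, and enough for one common price to recover a constant share of the optimal value. They are not enough to make strand-by-strand priorities reliable. The best deterministic index rule loses a factor of order $n^{1/3}$, and the loss falls to a constant only when about $\log_2\log_2n$ bits concerning the other strands are supplied.

These conclusions apply to the general model and to its rank-dependent special case. The lower bounds use costly steps and aggregators that are not concave. They do not cover problems with only nonnegative utilities, purely ambiguity-averse decision makers, or rules that score identical strands differently according to their positions. It also remains open whether the cube root can be attained by an index that uses only the future of a strand. Our cap remembers where the strand began.

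\appendix

\section{Proofs for the Ladder}\label{app:ladder}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}\textup{(i)}]
Consider the policy that treats the copies one after another. In the current copy it advances the gates and refunds up to and including $\gate_s$. If $s<q$, it also advances $\claim_s$ and $\prize_s$, and it advances $\annuity_s$ forever if that state is reached. At any other state it moves on to the next copy. It stops after the last copy. Let $w_j$ be its value when $j$ fresh copies remain, so that $w_0=0$.

Suppose $w_j\ge m\ge0$, with $m\le L_s$ if $s<q$. Let $v_t$ be the value at $\gate_t$ when $j$ fresh copies follow the current one. If $s<q$, the first term in the maximum at $\gate_s$ gives
\[
v_s\ge f_s-2L_s-4L_s+\min\{6L_s+\beta^3m,\ 7L_s\}=f_s+\beta^3m.
\]
If $s=q$, then $v_s\ge f_q+\beta m$, so the same bound holds. For $t<s$, use the second term in the maximum. The refund cancels the utility at the gate, leaving
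\[
v_t\ge\beta\varepsilon_tm+\beta^2(1-\varepsilon_t)v_{t+1}.
\]
Put $P:=\prod_{t<s}(1-\varepsilon_t)$ and $\gamma:=\beta^{2s+3}$. Downward induction on $t$ gives $w_{j+1}=v_0\ge\gamma(m+Pf_s)$. For $j<k$ we may take $m=\gamma^jjPf_s$, since this is at most $kf_s$. Induction on $j$ now gives $V\ge w_k\ge\gamma^kkPf_s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}\textup{(ii)} and \textup{(iii)}]
The proof has four steps. The first records what urgency and deferral imply about the order of play. The second bounds $W$ by the expected payoff of a random path. The last two evaluate that payoff.

\medskip\noindent\emph{Step 1: order of play.} Let $I_s$ be the smallest index among $\gate_0,\refund_0,\ldots,\gate_s$.

If $\claim_s$ is urgent, a copy that reaches $\claim_s$ is advanced again at the very next date. Indeed, that copy was earlier advanced at a state with index $I_s$. At that date $I_s$ was positive and outranked every other strand, with ties taken into account. The indices of the other strands do not change while this copy moves, and its own index stays at least $I_s$ up to and including $\claim_s$. It is therefore not interrupted.

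If $\claim_s$ is deferred, then once any copy is advanced at $\claim_s$, no copy is ever again advanced at $\gate_s$. Indeed, at that date no copy can be in any of $\gate_0,\refund_0,\ldots,\gate_s$, since all have higher indices, and no copy can return to those states. This argument does not use the tie-breaking rule.

\medskip\noindent\emph{Step 2: a random path.} At each history where the policy advances a gate $\gate_t$ with $t<q$, fix a term that attains the maximum in \eqref{eq:policy}. Call the first term a \emph{commit} and the second a \emph{pass}. After a commit, move to $\claim_t$. After a pass, move to $\claim_t$ with probability $\varepsilon_t$ and to $\refund_t$ otherwise. When a claim is advanced, we \emph{resolve} it by moving to the prize or to the annuity, using any rule that depends only on the past. Other moves are deterministic.

At every date before stopping, $W$ is at most the current utility plus $\beta$ times the conditional expectation of its next value. Since $W$ is bounded, its initial value is at most the expected discounted sum of utilities along this path.

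By \emph{stage $t$} of a copy we mean the utilities it produces at $\gate_t,\refund_t,\claim_t,\prize_t$. Annuity payments are counted separately. Suppose $\gate_t$ is advanced at date $\tau$, with $t<q$. Condition on the history at $\tau$ and discount to that date.

After a commit, the gate contributes $f_t-2L_t<0$ and there is no refund. After a pass, the refund is positive, arrives with probability at most $1-\varepsilon_t$, and arrives no earlier than $\tau+1$. Hence the gate and refund together have expected value at most zero. If the claim is advanced at $\tau'\ge\tau+1$ and resolved by the prize, then the fee and prize together are worth at most
\[
\beta^{\tau'-\tau}\Bigl(-\frac{4L_t}{\beta}+\beta\,\frac{6L_t}{\beta^2}\Bigr)\le2L_t.
\]
A claim that is never advanced contributes zero. We obtain two estimates.
\begin{enumerate}[label=(\alph*)]
\item If the claim is to be resolved by the annuity, stage $t$ has expected value at most zero.
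\item If it is to be resolved by the prize, stage $t$ is worth at most $f_t$ on every path after a commit. After a pass, its expected value is at most $2\varepsilon_tL_t=f_{t+1}$.
\end{enumerate}
Stage $q$ is worth at most $f_q$. From now on, resolve all claims of stages $t<s$ by the annuity and all claims of stages $t>s$ by the prize. By (a), the stages below $s$ contribute at most zero in expectation. The stages above $s$ occur only after a pass at $\gate_s$. By (b) and \eqref{eq:parameters}, their expected total in one copy, discounted to the date of that pass, is at most
\begin{equation}\label{eq:later}
\sum_{t>s}f_t\le2f_{s+1}.
\end{equation}

\medskip\noindent\emph{Step 3: the urgent case.} Resolve every claim of stage $s$ by the annuity. At most one annuity payment is received per date, and all come from stages $t\le s$. Their discounted total is thus at most $7L_s/\beta^2$.

A commit at $\gate_s$ makes a negative contribution and leads to no later stage. After a pass, the claim is reached with probability $\varepsilon_s$, and by Step~1 its fee is paid at the next date. The expected discounted fee is $4\varepsilon_sL_s=2f_{s+1}$, which offsets \eqref{eq:later}. Hence everything other than the annuities has expected value at most zero. This proves (ii).

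\medskip\noindent\emph{Step 4: the deferred case.} Resolve a claim of stage $s$ by the prize if it arose from a pass. If it arose from a commit, resolve it by the prize when exactly one copy commits at $\gate_s$, and by the annuity otherwise. This rule depends only on the past: by Step~1, all commits at $\gate_s$ occur before any claim of stage $s$ is advanced.

Annuities from stages below $s$ total at most $7L_{s-1}/\beta^2$. By (b) and \eqref{eq:later}, passes at $\gate_s$ and the later stages contribute at most $3kf_{s+1}$ in expectation. It remains to show that the commits at $\gate_s$, with their claims, prizes, and annuities, total at most $f_s$ on every path.

With at most one commit, this follows from (b). With two or more, let $\tau$ be the date of the last. Their gates total at most $2\beta^\tau(f_s-2L_s)$. If one of their claims is advanced, let $\tau'\ge\tau+1$ be the first such date. At least one fee is paid at $\tau'$, and annuity payments start no earlier than $\tau'+1$. The fees and annuities therefore total at most
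\[
-\beta^{\tau'}\frac{4L_s}{\beta}+\beta^{\tau'+1}\frac{7L_s}{\beta^2}=3L_s\beta^{\tau'-1}\le3L_s\beta^\tau.
\]
The bound $3L_s\beta^\tau$ also holds if no such claim is advanced. The sum is at most $\beta^\tau(2f_s-L_s)\le f_s$, because $L_s\ge f_s$. This proves (iii).
\end{proof}

\section{Proofs for Capped Indices and Scalar Prices}\label{app:caps}

We use the usual comparison principle for a monotone contraction $\Phi$. If $v\ge\Phi v$, then $v$ is at least the fixed point, and the reverse inequality gives the reverse conclusion.

\begin{lemma}\label{lem:basic}
For each state $x$, the function $F(x,\cdot)$ is continuous and nonincreasing. The number $M(x)$ is finite, and $F(x,m)>0$ exactly when $m<M(x)$. Moreover, $F(x,0)\le\max\{M(x),0\}$, and
\begin{equation}\label{eq:onestep}
T^xF(\cdot,m)\le F(x,m)+(1-\beta)m,\qquad\text{with equality if }m\le M(x).
\end{equation}
\end{lemma}

\begin{proof}
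The operator in \eqref{eq:excess} is a monotone contraction that is nonincreasing in $m$, so $F$ is nonincreasing in $m$. By cash additivity, $m+F(\cdot,m)$ is the fixed point of $v\mapsto(\max\{m,T^xv\})_x$, so it is nondecreasing in $m$. Hence $F$ is $1$-Lipschitz in $m$. It vanishes for $m\ge H\max u$ and is positive for $m<H\min u$. This gives the assertions about $M$.

If $M(x)\ge0$, monotonicity of $m+F(x,m)$ gives $F(x,0)\le M(x)$. Otherwise $F(x,0)=0$. The inequality in \eqref{eq:onestep} is part of \eqref{eq:excess}. It is an equality when $F(x,m)>0$, and hence at $m=M(x)$ by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Fix $m\ge0$. For a set $U$ of strands, list the numbers $F_i(o_i,m)$, $i\in U$, in decreasing order, and let $G(U)$ be their sum with weights $1,\beta,\beta^2,\ldots$. By the rearrangement inequality,
\[
G(U)\ge F_j(o_j,m)+\beta G(U\setminus\{j\})\qquad\text{for }j\in U.
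\]
Augment the state with the set $U$ of strands not yet advanced, so that $x_i=o_i$ for $i\in U$. This does not change the optimal value. Define
\[
B(x,U):=m+G(U)+\sum_{i\notin U}F_i(x_i,m)\ge0.
\]
By \eqref{eq:onestep} and cash additivity, advancing $j$ and valuing the continuation by $B$ yields at most
\[
m+F_j(x_j,m)+\beta G(U\setminus\{j\})+\beta\sum_{i\notin U,\ i\ne j}F_i(x_i,m).
\]
This is at most $B(x,U)$, whether or not $j\in U$. By comparison, $V\le B$, which is the first assertion.

If $n=N$, it gives $V\le2m^*$. Otherwise $H<n+1$, so $\beta^n<(n/(n+1))^n\le1/2$. Grouping the ordered surpluses into blocks of $n$ gives $V\le m^*+m^*(1+\frac12+\frac14+\cdots)=3m^*$.
\end{proof}

For the rest of this appendix, fix the caps. The policy depends only on the product state, so we write its value as $W(x)$. Say that $j$ \emph{leads} at $x$ if the policy advances $j$ there.

\begin{lemma}[Runs]\label{lem:run}
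Fix $j$, $x_{-j}$, numbers $d\le\ell$, and a set $E\subseteq S_j$. Suppose that, for every $y\in E$, strand $j$ leads at $(x_{-j},y)$ and $M_j(y)\ge\ell$. Suppose also that $W(x_{-j},y)\ge F_j(y,\ell)+d$ for every $y\notin E$. Then
\[
W(x_{-j},y)\ge F_j(y,\ell)+\beta d+(1-\beta)\ell\qquad\text{for every }y\in E.
\]
\end{lemma}

\begin{proof}
Let $e$ be the minimum of $W(x_{-j},y)-F_j(y,\ell)$ over $y\in S_j$. For $y\in E$, monotonicity, cash additivity, and the equality in \eqref{eq:onestep} give
\[
W(x_{-j},y)\ge F_j(y,\ell)+\beta e+(1-\beta)\ell.
\]
If the minimum is attained in $E$, this implies $e\ge\ell\ge d$. Otherwise $e\ge d$ by hypothesis. Substituting $e\ge d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:caps}]
For each part we define a function $\theta$ on product states and put $\Delta:=\max_x(\theta(x)-W(x))^+$. We show that $W(x)\ge\theta(x)-\beta\Delta$ for every $x$. It follows that $\Delta=0$, so $W\ge\theta$.

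When $j$ leads at $x$, write
\[
p:=\max\bigl(\{0\}\cup\{J_i(x_i):i\ne j\}\bigr),\qquad E_j:=\{y\in S_j:j\text{ leads at }(x_{-j},y)\}.
\]
For $y\in E_j$ we have $M_j(y)\ge p$. For $y\notin E_j$ we have $J_j(y)\le p$ and $J_j(y)<J_j(x_j)\le\kappa_j$. The cap is then not binding, so
\begin{equation}\label{eq:exit}
M_j(y)\le p\quad\text{and}\quad M_j(y)<\kappa_j\qquad\text{for }y\notin E_j.
\end{equation}
In particular, $F_j(y,p)=0$ outside $E_j$. Lemma~\ref{lem:run} with $E=E_j$, $\ell=p$, and $d=\theta'-\Delta$ therefore gives the following implication for any number $\theta'$:
\begin{equation}\label{eq:safe}
\theta'\le p\ \text{ and }\ \theta(x_{-j},y)\ge\theta'\text{ for all }y
\quad\Longrightarrow\quad W(x)\ge\theta'-\beta\Delta.
\end{equation}

\medskip\noindent\emph{Part (i).} Fix $i$. Let $\theta(x)=F_i(x_i,0)$ if $i$ leads at $x$, and let $\theta(x)=\min\{F_i(x_i,0),\kappa_i\}$ otherwise. In the second case, Lemma~\ref{lem:basic} gives $\theta(x)\le\max\{J_i(x_i),0\}$.

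If the policy stops, then $\theta(x)=W(x)=0$. If some $j\ne i$ leads, apply \eqref{eq:safe} with $\theta'=\theta(x)$. If $i$ leads, then for $y\notin E_i$, Lemma~\ref{lem:basic} and \eqref{eq:exit} give $F_i(y,0)\le\kappa_i$. Thus $\theta(x_{-i},y)=F_i(y,0)$. Lemma~\ref{lem:run} with $E=E_i$, $\ell=0$, and $d=-\Delta$ gives $W(x)\ge\theta(x)-\beta\Delta$.

\medskip\noindent\emph{Part (ii).} Let $A:=\{i:m\le\kappa_i<\infty\}$ and
\[
\theta(x):=\min\Bigl\{m,\sum_{i\in A}F_i(x_i,\kappa_i)\Bigr\}.
\]
A strand with a positive term in this sum has $J_i(x_i)=\kappa_i\ge m$. Hence $\theta(x)=0$ if the policy stops.

Suppose $j$ leads, and define $\theta'$ like $\theta(x)$ but with $j$ omitted from the sum. Then $\theta'\le p$ and $\theta(x_{-j},y)\ge\theta'$ for every $y$. If $j\notin A$ or $F_j(x_j,\kappa_j)=0$, then $\theta(x)=\theta'$ and \eqref{eq:safe} applies.

Otherwise take $E=\{y:M_j(y)>\kappa_j\}$, which contains $x_j$. Throughout $E$, strand $j$ has index $\kappa_j$ and so continues to lead. Outside $E$, $F_j(y,\kappa_j)=0$. Apply Lemma~\ref{lem:run} with $\ell=\kappa_j$ and $d=\theta'-\Delta$. Since $\kappa_j\ge m\ge\theta'$,
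\[
W(x)\ge F_j(x_j,\kappa_j)+\theta'-\beta\Delta\ge\theta(x)-\beta\Delta.
\]

\medskip\noindent\emph{Part (iii).} Let $k(x)$ count the strands with $M_i(x_i)\ge m$, and put $\theta(x):=m(1-\beta^{k(x)})$. If $k(x)=0$, then $W(x)\ge0=\theta(x)$ by the proof of part~(i).

Otherwise some $j$ leads, and $M_j(x_j)\ge m$. Take
\[
E=\{y\in E_j:M_j(y)\ge m\},\qquad\ell=\max\{m,p\},\qquad d=m(1-\beta^{k(x)-1})-\Delta.
\]
On $E$ we have $M_j\ge\ell$. Outside $E$ we have $F_j(y,\ell)=0$ and $k(x_{-j},y)\ge k(x)-1$. Lemma~\ref{lem:run} gives $W(x)\ge\beta d+(1-\beta)m=\theta(x)-\beta\Delta$.
\end{proof}

\section{Proofs of the Two Theorems}\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
\emph{Upper bounds.} Suppose $V>0$. Proposition~\ref{prop:caps}(i) gives $W\ge F_i(o_i,0)$ for every $i$. Proposition~\ref{prop:price} with $m=0$ then gives $V\le NW$, so $W>0$.

Now fix $m>0$, and let $k$ be the number of strands with $M_i(o_i)\ge m$. At most $k$ surpluses $F_i(o_i,m)$ are positive, and each is at most $W$. Propositions~\ref{prop:price} and~\ref{prop:caps}(iii) give
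\[
V\le m+WH(1-\beta^k)\le m+\frac{HW^2}{m}.
\]
Taking $m=W\sqrt H$ yields $V\le2W\sqrt H$.

\medskip\noindent\emph{Lower bounds.} Take $k\le N$ copies of the ladder with $q=1$, $f_0=1$, $f_1=\eta\le1/2$, and $L_0=k$. Put $m=7k/\beta^2$. Equation \eqref{eq:excess} gives $F(\annuity_0,m)=0$, and therefore $F(\claim_0,m)=0$. Applying it at $\gate_1$, at $\refund_0$, and with the second term of the maximum at $\gate_0$ gives
\[
F(\gate_0,m)\ge\beta^2(1-\varepsilon_0)\eta-3(1-\beta)m.
\]
Thus $M(\claim_0)\le m<M(\gate_0)$ whenever
\begin{equation}\label{eq:defer}
\beta^4(1-\varepsilon_0)\eta H>21k.
\end{equation}
In that case $\claim_0$ is deferred, and Proposition~\ref{prop:ladder} gives, under any tie-breaking rule,
\begin{equation}\label{eq:two}
V\ge\beta^{3k}k,\qquad W\le1+3k\eta.
\end{equation}
The numerical example in the text satisfies \eqref{eq:defer}. For $k=N$ and fixed $\eta$, condition \eqref{eq:defer} holds as $\beta\to1$. Letting $\beta\to1$ and then $\eta\to0$ in \eqref{eq:two} shows that $r_M\to N$.

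For fixed $\beta$, take $k=\min\{N,\lfloor\sqrt H/6\rfloor\}$. If $k<2$, then $\min\{N,\sqrt H\}<12$ and the bound is trivial. Otherwise take $\eta=1/k$. We have $\varepsilon_0\le1/8$, $H\ge36k^2$, and $\beta^4\ge35/36$, so \eqref{eq:defer} holds. Then $W\le4$ and $V\ge(1-3k/H)k\ge23k/24$. Since $k\ge\min\{N,\sqrt H\}/9$, the loss is at least $\frac{23}{864}\min\{N,\sqrt H\}$, and $\frac{23}{864}>\frac1{40}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove \eqref{eq:menu}. The first menu below, with $q=1$, is the rule stated in the theorem.

\medskip\noindent\emph{Lower bound.} The bound is trivial if $n^{1/(2q+1)}<6$. Otherwise put
\[
R:=\bigl\lfloor n^{1/(2q+1)}/3\bigr\rfloor,\qquad\text{so that }R\ge2\text{ and }R\ge\tfrac29n^{1/(2q+1)}.
\]
Use the ladder with $f_s=R^{-s}$ and $L_s=R^{s+1}$. For $0\le s\le q$, let problem $s$ consist of $k_s:=R^{2s+1}$ copies and $N-k_s$ null strands. This is possible because $k_s\le n/3^{2q+1}$. Since $n\le H$,
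\[
\beta^{(2s+3)k_s}\ge1-\frac{(2s+3)k_s}{H}\ge1-\frac{2q+3}{3^{2q+1}}\ge\frac{22}{27}.
\]
Also $k_sf_s=R^{s+1}$ and $\prod_t(1-\varepsilon_t)\ge1/2$. Proposition~\ref{prop:ladder}(i) shows that, in problem $s$,
\begin{equation}\label{eq:Vs}
V\ge\tfrac25R^{s+1}.
\end{equation}

Define the \emph{type} of an index rule to be the least $t$ for which $\claim_t$ is urgent, or $q$ if no claim is urgent. The type is the same in all $q+1$ problems, since they share $N$, $\beta$, and the ladder. Note that $7/\beta^2\le8$, because $H\ge216$.

If the type $t$ is below $s$, Proposition~\ref{prop:ladder}(ii) gives $W\le8L_t\le8R^s$ in problem $s$. If $t>s$, then $\claim_s$ is deferred, and part~(iii) gives
\[
W\le8L_{s-1}+f_s+3k_sf_{s+1}\le12R^s.
\]
Hence
\begin{equation}\label{eq:wrongtype}
W\le12R^s\le\frac{30}{R}\,V\qquad\text{in problem $s$, for every rule whose type is not }s.
\end{equation}
A menu of size $q$ omits one of the $q+1$ types. Its loss is therefore at least $R/30\ge n^{1/(2q+1)}/135$.

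\medskip\noindent\emph{Setup for the upper bounds.} Consider any problem with $V>0$. By Proposition~\ref{prop:price}, $m^*\ge V/3>0$. Write $z_i:=F_i(o_i,m^*)$. Among the $n$ strands with the largest $z_i$, let $A$ consist of those with $z_i\ge m^*/(2n)$. By \eqref{eq:price},
\begin{equation}\label{eq:mass}
\sum_{i\in A}z_i\ge m^*/2.
\end{equation}

\medskip\noindent\emph{First menu.} Now put $R:=n^{1/(2q+1)}$. For $j=1,\ldots,q$, rule $j$ uses the unique cap $\kappa_i\ge0$ satisfying $\kappa_i=R^{2j}F_i(o_i,\kappa_i)$. If $\kappa_i\le m^*$, then $F_i(o_i,\kappa_i)\ge z_i$. If $\kappa_i>m^*$, then $F_i(o_i,\kappa_i)>m^*/R^{2j}$. In either case,
\begin{equation}\label{eq:capbounds}
\kappa_i\ge\min\{m^*,R^{2j}z_i\},\qquad F_i(o_i,\kappa_i)\ge\min\{z_i,m^*/R^{2j}\}.
\end{equation}
If some $z_i\ge m^*/R$, then both $\kappa_i$ and $F_i(o_i,0)$ are at least $m^*/R$. Proposition~\ref{prop:caps}(i) gives $W^j\ge m^*/R$ for every $j$.

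Otherwise $A$ is covered by the sets
\[
A_j:=\Bigl\{i\in A:\ \frac{m^*}{2R^{2j+1}}\le z_i<\frac{m^*}{R^{2j-1}}\Bigr\},\qquad j=1,\ldots,q.
\]
By \eqref{eq:mass}, some $j$ has $\sum_{i\in A_j}z_i\ge m^*/(2q)$. Under rule $j$, \eqref{eq:capbounds} gives $\kappa_i\ge m^*/(2R)$ and $F_i(o_i,\kappa_i)\ge z_i/R$ for every $i\in A_j$. Proposition~\ref{prop:caps}(ii), with $m=m^*/(2R)$, gives $W^j\ge m^*/(2qR)$. In both cases $V\le6qR\max_jW^j$.

\medskip\noindent\emph{Second menu.} Put $b:=(2n)^{1/q}$. Under rule $j$, let $\kappa_i$ be the largest number of the form $b^l$, with $l\in\mathbb Z$ and $l\equiv j\pmod q$, that satisfies $b^l\le2nF_i(o_i,b^l)$. Set $\kappa_i=0$ if there is none.

Choose $l$ with $m:=b^l\le m^*<b^{l+1}$, and take $j\equiv l\pmod q$. Every $i\in A$ has $2nF_i(o_i,m)\ge2nz_i\ge m$, so $\kappa_i\ge m$. If $\kappa_i>m$ for some $i\in A$, then $\kappa_i\ge b^qm=2nm$. It follows that $F_i(o_i,\kappa_i)\ge m$, and Proposition~\ref{prop:caps}(ii) gives $W^j\ge m$. Otherwise $\kappa_i=m$ throughout $A$, and the same proposition with \eqref{eq:mass} gives $W^j\ge\min\{m,m^*/2\}$. In both cases $V\le3\max\{b,2\}W^j$.
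\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
For $q=\lceil\log_2(2n)\rceil$, the second menu has $b\le2$. The converse follows by taking logarithms in the lower bound of \eqref{eq:menu}.
\end{proof}

\section{Proofs for Extensions and Special Cases}\label{app:extensions}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Fix an integer $R\ge2$ and use the ladder with $q=1$, $f_0=1$, $f_1=1/R$, and $L_0=R$.

Suppose $\claim_0$ is deferred for some $\beta$ with $H\ge6R$. With $N=k=R$, Proposition~\ref{prop:ladder} gives $V\ge\beta^{3R}R\ge R/2$ and $W\le4$. Thus $\bar r(R)\ge R/8$.

Otherwise $\claim_0$ is urgent for all such $\beta$. For any $N$, take $k=N$. Then $V\ge\beta^{5N}N/(2R)$ and $W\le7R/\beta^2$. Letting $\beta\to1$ gives $\bar r(N)\ge N/(14R^2)$ for every $N$.

Either the first case occurs for every $R$, or the second occurs for some $R$. Each implies the assertion.
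\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
For the upper bound, draw uniformly from the menu in Corollary~\ref{cor:bits}. Every rule on it has nonnegative value by Proposition~\ref{prop:caps}(i), and one has value at least $V/6$.

For the lower bound, take $n$ large and let $q$ be the largest integer with $(\ln n)^{2q+1}\le n$. Use the $q+1$ problems from the proof of Theorem~\ref{thm:main}, for which $R\ge\frac29\ln n$. Some type $s$ is drawn with probability at most $1/(q+1)$. By \eqref{eq:wrongtype} and $W\le V$, the expected value of $W/V$ in problem $s$ is at most
\[
\frac1{q+1}+\frac{30}{R}=O\Bigl(\frac{\log\log n}{\log n}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
In the ladder, replace each two-branch aggregator $\rho$ by $(1-\delta)\rho+\delta\bar\rho$, where $\bar\rho$ is the plain average of its two coordinates and $\delta\in(0,1)$. The result is a Choquet integral that is strictly increasing in both coordinates.

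All values are bounded by $H\max|u|$. By contraction, the replacement changes the value of any policy, and hence the optimal value, by at most $2\delta H^2\max|u|$. The indices that a rule assigns to the perturbed ladder can be assigned to the original ladder, where they induce the same policy. Thus \eqref{eq:Vs} and the bound $W\le12R^s$ in \eqref{eq:wrongtype} hold in the perturbed problems, up to an error that vanishes with $\delta$ uniformly over rules. For each $\delta$ the menu omits a type. Letting $\delta\to0$ shows that its loss is at least $R/30$.
\end{proof}

\end{document}
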